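\documentclass[12pt,a4paper,oneside]{amsart}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage[round]{natbib}
\usepackage{mathpazo}
\usepackage[T1]{fontenc}

\begin{document}

\title[A Fixed Sample Size Does Better on Every Draw]{Comparing Adaptive and Fixed Sample Sizes: \\ A Short Proof of the Generalized Hot Stove Effect}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A learner who collects more observations after a good start than after a bad one ends up with an average that is too low in expectation. This generalization of the Hot Stove Effect, due to Denrell, has been proved by expressing the bias as a covariance and appealing to a covariance inequality. Here, I show that it is enough to compare two fractions with the same numerator. The proof requires only a finite mean and gives the strict inequality for every monotone policy under which the sample size varies. The same comparison proves the companion results, including that most Bayesian learners end up below the prior mean.
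\end{abstract}

\maketitle
\markboth{A SHORT PROOF OF THE GENERALIZED HOT STOVE EFFECT}{A SHORT PROOF OF THE GENERALIZED HOT STOVE EFFECT}

\section{Introduction}

What learners believe about an alternative affects how much more they find out about it. A good first impression invites further trials, which expose the impression if it was wrong. A bad one discourages such trials and tends to survive. The resulting pessimism is known as the ``hot stove effect'' \citep{denmarch}, and it has been used to account for patterns in impression formation and risk taking \citep{denrell2005,denrell2007}. \citet{denrell2024} showed that the effect does not depend on outright avoidance. According to his main theorem, if the size of a second sample increases with the average of a first sample, the average of all observations is biased downwards, whatever the payoff distribution.

Statisticians have met the same phenomenon. \citet{starr} found the sign of the bias of an average that is stopped at a boundary. \citet{nie} and \citet{shin2019,shin2020} did so for wide classes of bandit algorithms, and the theorems of Shin et al.\ contain the non-strict version of Denrell's inequality. Closest to the present setting, \citet{brannath} showed that in a two-stage clinical trial the bias equals the covariance between the first-stage average and the weight it receives \citep[see also][Section 2.1]{broberg}.

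The simplest previous proof that I know of, the one in \citet{denrell2024}, also goes through this covariance. It has three steps: condition on the first sample, rearrange the expectation into the true mean plus a covariance, and invoke the strict form of Chebyshev's covariance inequality. The last step, which determines the sign, is quoted rather than proved.

In this paper, I keep the first step and replace the other two by a comparison with a learner whose sample size is fixed. The comparison holds separately for every outcome of the first period, so no covariance is formed and no inequality has to be imported. The ingredients are familiar. Comparing a monotone function with its value at a crossing point is an old device, which can also be used to prove Chebyshev's inequality, and it is well known that fixed weights give an unbiased estimate \citep[Section 2.2]{broberg}. My contribution is to apply the device directly to the sample size.

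I also show that the comparison proves Denrell's results about majorities, for which he gives separate and longer arguments. For averages, it is no longer necessary to know that sums of symmetric unimodal variables are unimodal. For Bayesian learners, the integration and differentiation of switching probabilities disappear. The theorems below are Denrell's, restated for weakly monotone policies, and I keep his numbering.

\section{Illustration}

Suppose the payoff is $-2$, $0$, or $1$, with probabilities $1/4$, $1/4$, and $1/2$, so that its mean is zero. Two learners see the same first payoff. The \emph{adaptive} learner then takes one, two, or three more observations, respectively. The \emph{fixed} learner always takes two more. Since the new payoffs have mean zero, a learner's expected final average, given the first payoff, is that payoff divided by the total number of observations:

\medskip
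\begin{center}
\begin{tabular}{lccc}
First payoff & $-2$ & $0$ & $1$ \\ \hline
Adaptive learner & $-2/2$ & $0/3$ & $1/4$ \\
Fixed learner & $-2/3$ & $0/3$ & $1/3$
\end{tabular}
\end{center}
\medskip

\noindent The adaptive learner is lower in the first and last columns and level in the middle one. The fixed learner computes an ordinary average of three observations and is unbiased. The adaptive learner must therefore be biased downwards.

\section{Intuition}

The example works because of how the fixed sample size was chosen. It is the number of observations the adaptive learner would take if the first impression were exactly right. Relative to this benchmark, the adaptive learner divides a positive error by a larger number and a negative error by a smaller number. \emph{Both changes lower the result.} Good starts therefore never have to be weighed against bad ones, which is why the shape of the payoff distribution is irrelevant.

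\section{The General Theorem about Averages}

Payoffs are independent draws from a distribution with finite mean $u$. The learner sees $k\geq 1$ of them in the first period, with average $\bar{x}_1$, and $N=n(\bar{x}_1)\geq 1$ more in the second. The average of all $k+N$ payoffs is $\bar{x}_2$. I say that $N$ \emph{varies} if it is not almost surely constant.

\medskip
\noindent \textbf{Theorem 1:} Suppose that $N$ varies. Then i) $E[\bar{x}_2]<u$ if $n$ is nondecreasing, and ii) $E[\bar{x}_2]>u$ if $n$ is nonincreasing.
\smallskip

\noindent \textbf{Proof of Theorem 1:} Measure payoffs from their mean, so that $u=0$. Let $S=k\bar{x}_1$ and $n_0=n(0)$. In case i),
\begin{equation}\label{cross}
N>n_0 \ \text{ implies } \ S>0, \qquad N<n_0 \ \text{ implies } \ S<0.
\end{equation}
Thus $S/(k+N)<S/(k+n_0)$ whenever $N\neq n_0$, an event of positive probability. Given the first period, $N$ is known and the new payoffs have mean zero. Hence
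\begin{equation*}
E[\bar{x}_2]=E\left[\frac{S}{k+N}\right]<E\left[\frac{S}{k+n_0}\right]=0 .
\end{equation*}
In case ii), the signs of $S$ in \eqref{cross} are exchanged and the inequality is reversed. \qed
\medskip

The expectations exist because $\bar{x}_2$ lies between the averages of the two periods, each of which has expected absolute value at most $E|x|$. If the policy is specified only at the possible values of $\bar{x}_1$, let $n_0$ be the smallest sample size it assigns to a value $\geq 0$ in case i), or to a value $\leq 0$ in case ii). The proof is then unchanged.

Denrell assumes that $n$ is strictly monotone. Then $N$ varies unless the payoff is a constant, a case that his statement must also exclude, since it gives $\bar{x}_2=u$. Theorem 1 thus contains his theorem in full. The weaker assumption is useful because a sample size is an integer and cannot be strictly increasing on an interval. In particular, Theorem 1 covers threshold policies with continuous payoffs.

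Now suppose that payoffs have a density $f$ that is symmetric around $u$ and unimodal, meaning nonincreasing to the right of $u$. Let $L=\sup\{t: f(u+t)>0\}$, which may be infinite.

\medskip
\noindent \textbf{Theorem 2:} Let $f$ be symmetric and unimodal, and suppose that $N$ varies on the event $k|\bar{x}_1-u|<2L$. Then i) $P(\bar{x}_2>u)<1/2$ if $n$ is nondecreasing, and ii) $P(\bar{x}_2>u)>1/2$ if $n$ is nonincreasing.
\smallskip

\noindent \textbf{Proof:} Given in the Appendix.
\medskip

For unbounded payoffs, the condition on $N$ just says that $N$ varies. For bounded payoffs, it rules out policies that react only when the first sample is too extreme to be overturned. Since $\bar{x}_1$ is symmetric around $u$ and falls near $u$ with positive probability, the condition holds whenever $n(u+t)\neq n(u-t)$ for all $t>0$, which is how Denrell uses strict monotonicity. He assumes unimodality in introducing and proving his theorem, although it is omitted from the displayed statement.

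\section{Other Learning Models}

The comparison also applies to a learner who emphasizes recent experience. Let the belief start at $u$ and move from $z$ to $(1-b)z+bx$ after each payoff $x$, where $0<b<1$. Write $z_1$ for the belief after the first $k$ payoffs and $z_2$ for the belief after $N=n(z_1)\geq 1$ more.

\medskip
\noindent \textbf{Theorem 3:} Suppose that $N$ varies. Then i) $E[z_2]<u$ if $n$ is nondecreasing in $z_1$, and ii) $E[z_2]>u$ if $n$ is nonincreasing in $z_1$.
\smallskip

\noindent \textbf{Proof:} Given in the Appendix.

\section{Bayesian Learners}

Consider finally a learner who has a prior, with mean $m$, for the unknown expected payoff $\theta$. Given $\theta$, payoffs are independent and identically distributed. Let $b_1$ be the posterior mean of $\theta$ after $k$ payoffs and $b_2$ the posterior mean after $N=n(b_1)\geq 1$ more. Probabilities and expectations now include the draw of $\theta$ from the prior.

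\medskip
\noindent \textbf{Theorem 4:} For every policy, $E[b_2]=m$.
\smallskip

\noindent \textbf{Proof of Theorem 4:} Since $b_2$ is a conditional expectation of $\theta$, it has the same mean as $\theta$. \qed
\medskip

The policy does, however, determine on which side of $m$ the majority of learners end up.

\medskip
\noindent \textbf{Theorem 5:} Let the prior be normal with variance $\sigma_u^2>0$ and let payoffs, given $\theta$, be normal with variance $\sigma_e^2>0$. Suppose that $N$ varies. Then i) $P(b_2<m)>1/2$ if $n$ is nondecreasing, and ii) $P(b_2>m)>1/2$ if $n$ is nonincreasing.
\smallskip

\noindent \textbf{Proof:} Given in the Appendix.
\medskip

The reason is again a comparison of two fractions. The chance of ending above $m$ is an increasing function of $b_1-m$ divided by the standard deviation of the coming revision in belief. A larger sample makes this denominator larger, just as it made $k+N$ larger in Theorem 1.

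\section{Implications for Understanding the Bias}

The bias in expected beliefs and the pessimism of the majority have a single source, property \eqref{cross}. The proofs use monotonicity only to obtain this property. It is therefore enough that some benchmark sample size is exceeded only after a start above the mean, and undershot only after a start below it. On either side of the mean the policy may be irregular. A learner could, for example, sample most after a moderately good start and somewhat less after an excellent one, and still be subject to the hot stove effect.

\section*{Appendix}

Throughout, I shift payoffs so that $u=0$ (in Theorem 5, $m=0$) and define $n_0$ as in Section 4. In case i), property \eqref{cross} then holds with the first-period belief in place of $S$. I write out case i). In case ii), the signs in \eqref{cross} are exchanged, which reverses each comparison between $N$ and $n_0$.

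\medskip
\noindent \textbf{Proof of Theorem 2:} Let $F_j$ be the distribution function of a sum of $j$ payoffs, the empty sum being zero, and let $D_j=F_{j-1}-F_j$. By symmetry, $D_j(-r)=-D_j(r)$ for $r\neq 0$. We need the fact that longer sums are more spread out. This is a peakedness comparison in the sense of \citet{birnbaum} and corresponds to Denrell's Lemma 1. Like Denrell, I fold an integral in two, but I do so in a way that uses only the unimodality of $f$ itself.

\medskip
\noindent \textbf{Lemma 1:} For $j\geq 1$ and $r>0$ we have $D_j(r)\geq 0$, with strict inequality if $r<jL$.
\smallskip

\noindent \textbf{Proof of Lemma 1:} The claim holds for $D_1(r)=P(x>r)$. Suppose it holds for $j$. Adding one payoff convolves both $F_{j-1}$ and $F_j$ with $f$, so
\begin{equation*}
D_{j+1}(r)=\int_{-\infty}^{\infty}D_j(t)f(r-t)\,dt=\int_0^{\infty}D_j(t)\,[f(r-t)-f(r+t)]\,dt .
\end{equation*}
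The bracket is nonnegative because $|r-t|<r+t$, and hence $D_{j+1}(r)\geq 0$. For strictness, the bracket must be positive on a subset of $(0,jL)$ of positive measure. If $L=\infty$, this holds because its integral over $t>0$ is $P(|x|<r)>0$. If $L<\infty$, then $f(r-t)>0=f(r+t)$ for $|r-L|<t<r+L$, and this interval overlaps $(0,jL)$ when $0<r<(j+1)L$. \qed

\medskip
Given the first period, $\bar{x}_2>0$ exactly when the sum of the $N$ new payoffs exceeds $-S$. By symmetry, this has probability $F_N(S)$. By Lemma 1, $F_j(r)$ is nonincreasing in $j$ for $r>0$ and nondecreasing in $j$ for $r<0$. Property \eqref{cross} therefore gives $F_N(S)\leq F_{n_0}(S)$. If $N\neq n_0$ and $|S|<2L$, the inequality is strict, because the difference is at least $D_j(|S|)$ with $j=\max(N,n_0)\geq 2$. This event has positive probability by assumption, so
\begin{equation*}
P(\bar{x}_2>0)=E[F_N(S)]<E[F_{n_0}(S)]=\tfrac12 .
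\end{equation*}
The last equality holds because $E[F_{n_0}(S)]$ is the probability that a sum of $k+n_0$ payoffs is positive. \qed

\medskip
\noindent \textbf{Proof of Theorem 3:} The updating rule gives $E[z_1]=0$ and
\begin{equation*}
z_2=(1-b)^N z_1+\sum_{j=1}^{N}b(1-b)^{N-j}x_{2,j},
\end{equation*}
where $x_{2,j}$ are the second-period payoffs. Given the first period, the sum has mean zero. By \eqref{cross}, $(1-b)^Nz_1<(1-b)^{n_0}z_1$ whenever $N\neq n_0$. Hence $E[z_2]=E[(1-b)^Nz_1]<E[(1-b)^{n_0}z_1]=0$. \qed

\medskip
\noindent \textbf{Proof of Theorem 5:} List the payoffs as one infinite sequence $x_1,x_2,\ldots$, of which the learner sees the first $k+N$. By the normal updating formula \citep{degroot}, given $x_1,\ldots,x_j$, the variable $\theta$ is normal with variance and mean
\begin{equation*}
v_j=\left(\frac{1}{\sigma_u^2}+\frac{j}{\sigma_e^2}\right)^{-1}, \qquad B_j=\frac{v_j}{\sigma_e^2}\,(x_1+\cdots+x_j).
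\end{equation*}
Thus the error $e_j=\theta-B_j$ has variance $v_j$ and is independent of $x_1,\ldots,x_j$. All these variables are jointly normal with mean zero.

For a fixed $j\geq 1$, consider the revision $R_j=B_{k+j}-B_k=e_k-e_{k+j}$. It is uncorrelated with $x_1,\ldots,x_k$, and so independent of them. Moreover, $R_j$ and $e_{k+j}$ are independent and add up to $e_k$. The standard deviation of $R_j$ is therefore $s_j=\sqrt{v_k-v_{k+j}}$, which is positive and strictly increasing in $j$.

Because $N$ is determined by the first period, $b_2=b_1+R_j$ on the event $N=j$. Given the first period, $b_2$ is thus normal with mean $b_1$ and standard deviation $s_N$. By \eqref{cross}, $b_1/s_N<b_1/s_{n_0}$ whenever $N\neq n_0$. With $\Phi$ the standard normal distribution function,
\begin{equation*}
P(b_2\geq 0)=E\left[\Phi\left(\frac{b_1}{s_N}\right)\right]<E\left[\Phi\left(\frac{b_1}{s_{n_0}}\right)\right]=\tfrac12 ,
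\end{equation*}
where the last equality follows from the symmetry of $b_1$ around zero. \qed

\end{document}
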